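# RANDOM CONVEX PROGRAMS WITH STRUCTURED SOLUTIONS: WHICH STRUCTURES GENERALIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random convex program minimizes the largest of $N$ sampled convex losses in $d$ variables. In the worst case, order $d/\epsilon$ samples are needed before its value is guaranteed outside an event of probability $\epsilon$. Campi and Carè showed that far fewer suffice for sparse solutions. This paper asks which other structures have the same effect when the guarantee must hold for all convex losses and all distributions. A structure is any set $W\subseteq\mathbb R^d$ with at least two points. By their argument, a cover of $W$ by $M$ affine subspaces of dimension $k$ gives sample size $O((k+\ln M)/\epsilon)$ at fixed confidence. We prove a converse: if $s/\epsilon$ samples suffice, with $s\ge2$, for a single $\epsilon\le1/2$ at confidence $3/4$, then $W$ is covered by $\exp(O(s^3\ln s))$ affine subspaces of dimension $O(s)$. This holds for certifying a solution that is observed to lie in $W$, and also for matching the best robust cost in $W$ by any method. Unions of subspaces thus characterize the sample complexity of every structure, up to a polynomial. For real-analytic images of connected open sets, the sample complexity is determined up to an absolute constant by the dimension of the affine hull. In particular, rank-one $n\times n$ matrices need order $n^2/\epsilon$ samples, as unrestricted matrices do, and observing a rank-one solution saves at most one variable in the exact binomial bound.

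**Key words.** random programs, scenario optimization, sample complexity, sparsity, low rank, same-type lemma

**AMS subject classifications.** 90C15, 90C25, 68Q32, 52A35

## 1. Introduction.

Let $L(x,\delta)$ be the loss of a decision $x\in\mathbb R^d$ when an uncertain element takes the value $\delta\in\Delta$. We work under the following standing assumption.

ASSUMPTION 1. *The loss $L(x,\delta)$ is real valued, convex in $x\in\mathbb R^d$, and measurable in $\delta$. The domain $\mathcal X\subset\mathbb R^d$ is nonempty, compact, and convex.*

Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ with a common unknown law $\mathbb P$, the associated random convex program is

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}L(x,\delta^{(i)}).\tag{1.1}$$

Let $x_N^*$ be its solution of least Euclidean norm, $L_N^*$ its value, and $V_N=\mathbb P\{L(x_N^*,\delta)>L_N^*\}$ its *risk*. Put

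$$\Psi_k(N,\epsilon)=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

The theorem of Campi and Garatti [9], which builds on [7], applies to the epigraphic form of (1.1) with this tie-break rule. It gives

$$\mathbb P^N\{V_N>\epsilon\}\le\Psi_{k+1}(N,\epsilon)\qquad\text{whenever }\dim\mathcal X\le k.\tag{1.2}$$

This bound is attained by some programs, so the required sample size grows linearly with the number of variables.

**The use of structure.** Campi and Carè [8] reduced this cost through $L_1$-regularization. When the regularizer steers the solution to a vector with $q$ nonzero entries, their bound replaces $d$ by a quantity of order $q\ln(ed/q)$. The proof applies (1.2) to each coordinate subspace and adds the resulting bounds.

Sparsity is only one of the structures that regularizers promote. The nuclear norm promotes low rank [18], and other penalties promote combinations of a few sinusoids or decaying exponentials. These sets have few degrees of freedom, and one might expect them to reduce the sample size too. They are curved, however, so the proof in [8] does not reach them. This raises the question of whether the union over subspaces is a convenience of the proof or the reason the result is true.

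We show that it is the reason. To any set $W\subseteq\mathbb R^d$ we attach the number

$$\gamma(W)=\min_k\,[\,k+\ln M_k(W)\,],$$

where $M_k(W)$ is the least number of affine subspaces of dimension at most $k$ that cover $W$. Consider guarantees that hold for all convex losses and all distributions, with $\epsilon\le1/2$ and confidence $3/4$. If $W$ has at least two points, its sample complexity lies between constant multiples of

$$\frac1\epsilon\Big(\frac{\gamma(W)}{\ln(2+\gamma(W))}\Big)^{1/3}\qquad\text{and}\qquad\frac{\gamma(W)}\epsilon .$$

The lower bound is not specific to (1.1). It applies to every method, even one that is told that a robust optimizer lies in $W$ and is allowed to return a point outside $W$.

For low-rank matrices, analytic curves, and sparse vectors we show that the upper bound is the true order. In the same worst-case sense, a one-parameter curve that spans $\mathbb R^d$ costs as many samples as $\mathbb R^d$ itself, up to a constant.

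**Relation to earlier work.** The union argument of [8] was also used for nonconvex programs in [16]. Other reductions of the sample size rely on a restricted form of the constraints [1, 21, 22], on a margin [14], or on the observed number of support scenarios [10]. Calafiore [6] recently found the sharp bound at the observed support complexity. He also showed that ordered decision rules on finite lists can be represented by linear programs when the dimension is unrestricted. In our lower bounds, both the ambient space and the set in which the solutions must lie are prescribed. We know of no earlier converse to the union bound for general $W$.

The main tool is a geometric theorem. A set that cannot be covered by few low-dimensional subspaces contains a binary tree of clusters in which every small cut resembles the vertices of a simplex. This is related to the same-type lemma of Bárány and Valtr [2] and its quantitative versions [5, 19]. Those results fix the signs of determinants, whereas we must also control their ratios.

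**Structure of the paper.** Section 2 defines the sample complexities and gives examples. Section 3 states the characterization and derives it from the geometric theorem, which is proved in section 4. Section 5 contains the sharper results for particular structures.

## 2. Random convex optimization with a structure.

### 2.1. Two sample complexities.

A *problem* is a triple $(\mathcal X,\Delta,L)$ satisfying Assumption 1. A *structure* is a set $W\subseteq\mathbb R^d$ with at least two points. There are two ways to make use of $W$.

**Certification.** One solves (1.1), possibly with a regularizing constraint included in $\mathcal X$, and observes that the solution lies in $W$. Let $N_W^{\rm cert}(\epsilon,\beta)$ be the least $N\ge1$ such that

$$\mathbb P^N\{x_N^*\in W\text{ and }V_N>\epsilon\}\le\beta\tag{2.1}$$

for every problem and every $\mathbb P$.

**Design.** One seeks a decision as good as the best robust decision in $W$, whose cost is

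$$L_W=\inf_{w\in W\cap\mathcal X}\ \operatorname*{ess\,sup}_{\delta}L(w,\delta).$$

A *method* is a possibly randomized map from $N$ scenarios to a point $\hat x\in\mathbb R^d$. It may depend on the problem, $W$, $\epsilon$, and $\beta$, but not on $\mathbb P$. It *succeeds* if

$$\mathbb P\{L(\hat x,\delta)>L_W\}\le\epsilon.\tag{2.2}$$

Let $N_W^{\rm des}(\epsilon,\beta)$ be the least $N\ge1$ such that every problem with $W\cap\mathcal X\neq\emptyset$ has a method that succeeds with probability at least $1-\beta$ under every $\mathbb P$. Allowing $\hat x$ to leave $W$ and $\mathcal X$ only strengthens the lower bounds.

### 2.2. Covering a structure by flats.

We call an affine subspace a *flat*. Along with $\gamma(W)$ we use

$$\kappa(W)=\min\{k: M_k(W)<\infty\}.$$

Clearly $\kappa(W)\le\gamma(W)\le d$.

*Example 1 (sparse vectors).* For the vectors with at most $q\geq1$ nonzero entries, $\kappa=q$ and $\gamma\le q+\ln\binom dq$. ■

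*Example 2 (analytic structures).* Let $W$ be the image of a connected open set under a real-analytic map. The preimage of a flat that does not contain $W$ has measure zero. Hence every finite cover includes a flat containing all of $W$, and

$$\kappa(W)=\gamma(W)=\dim\operatorname{aff}W.$$

This value is $n^2$ for the $n\times n$ matrices of rank at most $q$, for every $q\ge1$. It is $n^t$ for rank-one tensors of order $t$ and side $n$. It is $d$ for the impulse responses $(a,a^2,\dots,a^d)$ with $|a|<1$, and also for the sinusoids $(\sin\omega,\dots,\sin d\omega)$ with free frequency $\omega$. ■

## 3. Theory: The characterization.

Below, $c$ and $C$ denote positive absolute constants that may change between statements.

THEOREM 3.1. *Let $W$ be a structure, $0<\epsilon\le1/2$, and $0<\beta\le1/4$. Let $N$ be either $N_W^{\rm cert}(\epsilon,\beta)$ or $N_W^{\rm des}(\epsilon,\beta)$, and put $s=\max\{2,\epsilon N\}$. Then $W$ is covered by at most $\exp(Cs^3\ln s)$ flats of dimension at most $Cs$. Moreover, with $\kappa=\kappa(W)$ and $\gamma=\gamma(W)$,*

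$$\frac c\epsilon\left[\kappa+\Big(\frac{\gamma}{\ln(2+\gamma)}\Big)^{1/3}+\ln\frac1\beta\right]\le N\le\left\lceil\frac2\epsilon\Big[\gamma+\ln\frac1\beta\Big]\right\rceil.\tag{3.1}$$

The upper bound is the argument of [8]. The other assertions rest on the following family of hard problems.

THEOREM 3.2. *There is an absolute constant $C_0$ with the following property. Let $h\ge2$ be even, and suppose that*

$$M_{h-1}(W)>\exp(C_0h^3\ln h).\tag{3.2}$$

*Fix $N\ge1$ and $\epsilon\in(0,1)$.*

(a) *There are a problem and finitely many laws such that every method succeeds with probability at most $h\,2^{-h/2}(1-\epsilon)^{-2N}$ under at least one of these laws. Under each law, the loss is nonnegative and some point of $W\cap\mathcal X$ has zero loss almost surely.*

(b) *There are a problem and a law such that, for every sample, (1.1) has a unique solution, this solution lies in $W$, and $V_N=1-2^{-Z/N}$. Here $Z$ is binomial with parameters $h$ and $1/2$.*

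We comment on the scope of these results before proving them.

REMARK 3.1 (what is characterized). *Consider a sequence of structures in growing dimension, at fixed $\epsilon$ and $\beta$ in the stated range. Their sample complexity is polylogarithmic in $d$ if and only if $\gamma$ is. The same holds for polynomial growth in any other size parameter.*

REMARK 3.2 (when the bounds match). *If $\gamma=O(\kappa)$, both sample complexities have order $(\kappa+\ln(1/\beta))/\epsilon$. This covers every structure in Example 2. For rank-one tensors of order $t$ and side $n$, which have fewer than $tn$ degrees of freedom, order $n^t/\epsilon$ scenarios are needed. For general $W$ we do not know whether the exponent $1/3$ can be improved.*

REMARK 3.3 (the class of losses). *As in [8, 9], guarantees are required for all convex losses. Our hard losses are maxima of many simple convex functions, they may be badly conditioned, and $\Delta$ is finite. We make no lower-bound claim for restricted classes, such as losses of small algebraic complexity [1], atomless losses, or problems with a margin [14]. Any guarantee that exploits low rank must use some such additional information.*

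*Proof of Theorem 3.1, given Theorem 3.2.* Cover $W$ by $M=M_k(W)$ flats of dimension at most $k$, where $k$ attains the minimum defining $\gamma$. Solve (1.1) over each nonempty intersection of $\mathcal X$ with one of these flats. By (1.2), all these solutions have risk at most $\epsilon$, except with probability at most

$$M\Psi_{k+1}(N,\epsilon)\le M\exp(k-N\epsilon/2).\tag{3.3}$$

The inequality is Chernoff's bound, valid for $N\epsilon\ge k$.

If $x_N^*\in W$, then $x_N^*$ is one of these solutions and has the same value, which proves (2.1) for the stated $N$. For design, return the solution with the smallest value. That value is almost surely at most $L_W$, as is seen from a minimizing sequence in the definition of $L_W$. This proves the upper bound.

Next we show that

$$\epsilon N\ge\tfrac14\ln(1/\beta).\tag{3.4}$$

Take distinct $w,w'\in W$, let $\mathcal X$ be the segment joining them, and take $\epsilon'\in(\epsilon,1)$.

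For certification, let the loss be $\|x-w\|+1$ with probability $\epsilon'$ and $\|x-w\|$ otherwise. The event in (2.1) then has probability $(1-\epsilon')^N$.

For design, let the loss be zero with probability $1-\epsilon'$. Otherwise let it be $\|x-w\|$ under one law and $\|x-w'\|$ under a second law. Success requires returning $w$ or $w'$, respectively. A sample of zero losses does not distinguish the laws, so one of them gives failure probability at least $(1-\epsilon')^N/2$.

Letting $\epsilon'\downarrow\epsilon$ yields $(1-\epsilon)^N\le2\beta$ in both cases. Since $1-\epsilon\ge e^{-2\epsilon}$ and $\beta\le1/4$, (3.4) follows.

Finally, let $h$ be the least even integer larger than $20s$, and suppose that (3.2) holds. For design, Theorem 3.2(a) gives

$$4\epsilon N\ge\tfrac h2\ln2-\ln\tfrac{4h}3\ge\tfrac h5,$$

because $h>40$. For certification, $Z\ge h/2$ has probability at least $1/2>\beta$. Theorem 3.2(b) therefore forces $1-2^{-h/(2N)}\le\epsilon$, whence $\epsilon N\ge(h\ln2)/4$. Both conclusions contradict $h>20s$.

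Thus (3.2) fails, which gives the asserted cover. In particular, $\kappa<h$ and $\gamma\le h+C_0h^3\ln h$. By (3.4), $h\le C\epsilon N$. These inequalities and (3.4) give the lower bound in (3.1). □

### 3.1. Near-simplices.

We say that nonempty finite sets $S_1,\dots,S_r\subset\mathbb R^d$ form a *near-simplex* if there are affine functions $f_1,\dots,f_r$ such that

$$f_j(x)>0,\qquad|f_i(x)|\le\frac{f_j(x)}{5r}\qquad\text{for all }x\in S_j\text{ and }i\ne j.\tag{3.5}$$

Every nonempty subfamily of a near-simplex is again a near-simplex.

LEMMA 3.3. *Let $S_1,\dots,S_r$ form a near-simplex, with $r\ge2$.*

(i) *The sets $\operatorname{conv}\bigcup_{i\ne j}S_i$, $j=1,\dots,r$, have no common point.*

(ii) *If $S_r=\{w\}$, there are affine functions $p_0,\dots,p_{r-1}$ that vanish at $w$, sum to zero, and satisfy $p_j<0$ on $S_i$ whenever $1\le i<r$ and $i\ne j$.*

*Proof.* (i) Put $F=\sum_jf_j$. On $S_i$ we have $F\ge\frac45f_i$, so $f_j-F/r<0$ there for $j\ne i$. The functions $f_j-F/r$ sum to zero, so they cannot all be negative at one point.

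(ii) For $j<r$ put $\tilde f_j=f_j-\frac{f_j(w)}{f_r(w)}f_r$, and let $\tilde F=\sum_{j<r}\tilde f_j$. On $S_i$ with $i<r$,

$$|\tilde f_j-\mathbb 1_{i=j}f_i|\le\frac{2f_i}{5r},\qquad\tilde F\ge\frac35f_i.$$

Take $p_0=-\tilde F/r$ and $p_j=\tilde f_j-\tilde F/r$ for $1\le j<r$. □

Consider the binary tree whose nodes are the binary strings of length at most $h$. Its *leaves* are the strings of length $h$. A *stem* is a set of $h$ nodes that is closed under taking prefixes. In particular, a stem contains the root and no leaf.

The *boundary* $\partial T$ of a stem $T$ consists of the $h+1$ nodes outside $T$ whose parent is in $T$. Every leaf has exactly one prefix in $\partial T$. The number of stems is a Catalan number and is at most $4^h$.

THEOREM 3.4. *For a suitable absolute constant $C_0$, condition (3.2) with $h\ge2$ implies that there are points $w_\sigma\in W$, indexed by the leaves, with the following property. Put*

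$$S_v=\{w_\sigma: v\text{ is a prefix of }\sigma\}.$$

*For every stem $T$, the sets $S_v$, $v\in\partial T$, form a near-simplex.*

This theorem is proved in section 4. Here we use it to construct the hard problems.

### 3.2. Hard problems for every method.

The first lemma hides a target among many candidates, in the manner of the classical lower bounds of learning theory [11].

LEMMA 3.5. *Let $(Q_v)_{v\in\mathcal V}$ be a finite family of nonempty closed convex sets, and let $(w_\sigma)$ be a finite family of points of $W$. Suppose that for each $\sigma$ there is a set $\Pi_\sigma\subseteq\mathcal V$ of size $h\geq1$ such that $w_\sigma\in Q_v$ for all $v\notin\Pi_\sigma$. Put $U(y)=\{v:y\notin Q_v\}$. Assume that, for every $y\in\mathbb R^d$, at most a fraction $\rho$ of the indices $\sigma$ satisfy*

$$|U(y)\setminus\Pi_\sigma|\le h/2.\tag{3.6}$$

*Then there are a problem with nonnegative loss and laws $\mathbb P_\sigma$ such that $L(w_\sigma,\delta)=0$ almost surely under $\mathbb P_\sigma$, and the success probability of any method, averaged over $\sigma$, is at most $\rho(1-\epsilon)^{-2N}$.*

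*Proof.* Let $\mathcal X$ be the convex hull of the $w_\sigma$. Let $\Delta$ be the family of subsets of $\mathcal V$, and set

$$L(x,\delta)=\max_{v\in\delta}\operatorname{dist}(x,Q_v),\qquad L(x,\emptyset)=0.$$

Choose $p$ with $(1-p)^{h/2}=1-\epsilon$. Under $\mathbb P_0$, each $v$ belongs to $\delta$ independently with probability $p$. Let $\mathbb P_\sigma$ be $\mathbb P_0$ conditioned on $\delta\cap\Pi_\sigma=\emptyset$.

Under $\mathbb P_\sigma$, the point $w_\sigma$ has zero loss, so $L_W=0$. Also,

$$\mathbb P_\sigma\{L(y,\delta)>0\}=1-(1-p)^{|U(y)\setminus\Pi_\sigma|}.$$

Hence success is equivalent to (3.6) at $y=\hat x$. If the sample is drawn from $\mathbb P_0^N$, the probability of this event, averaged over $\sigma$, is at most $\rho$. It remains to note that $\mathbb P_\sigma\le(1-p)^{-h}\mathbb P_0=(1-\epsilon)^{-2}\mathbb P_0$. □

*Proof of Theorem 3.2(a).* Take the points of Theorem 3.4. Let $\mathcal V$ be the set of nonroot nodes, let $\Pi_\sigma$ be the set of nonempty prefixes of $\sigma$, and put

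$$Q_v=\operatorname{conv}\{w_\sigma: v\text{ is not a prefix of }\sigma\}.$$

These sets grow as one descends the tree. Therefore $U(y)$, together with the root, is closed under prefixes.

We claim that $|U(y)|\ge h$. Otherwise $U(y)$ is contained in a stem $T$. For every $v\in\partial T$ we then have

$$y\in Q_v=\operatorname{conv}\bigcup_{u\in\partial T\setminus\{v\}}S_u,$$

contrary to Lemma 3.3(i).

Choose $U'\subseteq U(y)$ of size $h$ that, together with the root, is closed under prefixes. If (3.6) holds, then $|U'\cap\Pi_\sigma|\ge h/2$. Thus $U'$ contains the prefix of $\sigma$ of length $h/2$. This happens for at most a fraction $h2^{-h/2}$ of the leaves, and Lemma 3.5 completes the proof. □

### 3.3. Programs whose solutions lie in the structure.

For part (b) we must prevent the minimizer from being a mixture of points of $W$. The next lemma does this. A set $D$ should be read as the list of candidates that a scenario rules out.

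LEMMA 3.6. *Let $w_1,\dots,w_n\in\mathbb R^d$. For each $t$, let $\mathcal I_t$ be a partition of $\{1,\dots,t-1\}$ into nonempty "blocks." Suppose that the sets $\{w_s:s\in I\}$, $I\in\mathcal I_t$, together with $\{w_t\}$, form a near-simplex. Then there are numbers $\ell_1<\dots<\ell_n$ and convex functions $L(\cdot,D):\mathbb R^d\to\mathbb R$, indexed by $D\subseteq\{1,\dots,n\}$, with the following properties.*

(i) *If $s\notin D$, then $L(w_s,D)=\ell_s$. If $s\in I\subseteq D$ for some block $I$ of some $\mathcal I_t$, then $L(w_s,D)>\ell_s$.*

(ii) *Suppose that none of $D_1,\dots,D_N$ contains $t$, and that each block of $\mathcal I_t$ is contained in one of them. Then $w_t$ is the unique minimizer of $\max_iL(\cdot,D_i)$ over $\mathbb R^d$, and the minimum is $\ell_t$.*

*Proof.* For $t\ge2$, let $p_{t,0}$ and $p_{t,I}$, $I\in\mathcal I_t$, be the functions from Lemma 3.3(ii). Put $p_{1,0}=0$. Define

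$$g_{t,0}(x)=\ell_t+G_tp_{t,0}(x)+\|x-w_t\|,\qquad g_{t,I}(x)=\ell_t+G_tp_{t,I}(x).$$

The constants are chosen recursively. First take $\ell_t$ larger than every earlier $\ell_s$ and larger than the value at $w_t$ of every earlier function $g_{s,\cdot}$. Then take $G_t>0$ so large that, for all $s<t$,

$$g_{t,0}(w_s)\le\ell_s,\qquad g_{t,I}(w_s)\le\ell_s\quad\text{if }s\notin I.$$

This is possible because the relevant values of $p_{t,\cdot}$ are negative.

Let $L(\cdot,D)$ be the maximum of all the $g_{t,0}$ and of those $g_{t,I}$ with $I\subseteq D$. If $s\notin D$, each of these functions is at most $\ell_s$ at $w_s$, and $g_{s,0}(w_s)=\ell_s$. If $s\in I\in\mathcal I_t$, then $p_{t,I}(w_s)>0$, because the other $p_{t,\cdot}(w_s)$ are negative and the sum is zero. Hence $g_{t,I}(w_s)>\ell_t>\ell_s$. This proves (i).

In the situation of (ii), $\max_iL(x,D_i)$ is at least the average of the functions $g_{t,\cdot}(x)$. That average equals

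$$\ell_t+\frac{\|x-w_t\|}{1+|\mathcal I_t|}.$$

By (i), the value at $w_t$ is $\ell_t$. □

*Proof of Theorem 3.2(b).* Order the leaves lexicographically. For each $j$ with $\sigma_j=1$, let the leaves extending $\sigma_1\cdots\sigma_{j-1}0$ be a block of $\sigma$. These blocks partition the predecessors of $\sigma$. Theorem 3.4, applied to the stem of proper prefixes of $\sigma$, gives the hypothesis of Lemma 3.6. Let $\mathcal X$ be any compact convex set containing all the $w_\sigma$.

A scenario selects each node ending in $0$ independently with probability $p$, where $(1-p)^N=1/2$. Its loss is $L(\cdot,D)$, where $D$ is the set of leaves extending a selected node.

Given the sample, define a leaf $\sigma$ bit by bit: put $\sigma_j=1$ exactly when some scenario selects $\sigma_1\cdots\sigma_{j-1}0$. Each step inspects a new node, so the bits are independent and fair. Lemma 3.6(ii) gives $x_N^*=w_\sigma$.

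By Lemma 3.6(i), a new scenario exceeds $L_N^*$ exactly when it selects a prefix of $\sigma$ ending in $0$. If $Z$ is the number of zeros in $\sigma$, then $V_N=1-(1-p)^Z=1-2^{-Z/N}$. □

## 4. Construction of the tree.

We now prove Theorem 3.4. We first place a measure on $W$ that gives little mass to any low-dimensional flat. We then repeatedly restrict this measure to random cones that rarely meet any given hyperplane. The main step is to show that independent cones of this kind almost always satisfy (3.5).

We use two standard results.

- **The net theorem** [3, 13]. Suppose that a suitably measurable family of events has at most $(2n+1)^D$ traces on any $n$ points, where $D\ge1$. For every probability measure and every $\eta\in(0,1/2]$, some set of at most $C(D/\eta)\ln(D/\eta)$ points meets all the events of probability at least $\eta$. Our families are finite or semialgebraic.
- **The minimax theorem** [12]. Let a real function on the product of two convex sets be affine in each variable. If the maximizing variable ranges over a compact Hausdorff set and the function is upper semicontinuous in it, then the maximum and the infimum can be interchanged.

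### 4.1. A measure that avoids flats.

LEMMA 4.1. *Let $h\ge2$ and $0<\tau\le1/2$. If $M_{h-1}(W)>C(h/\tau)\ln(h/\tau)$, then some finitely supported probability on $W$ gives mass at most $\tau$ to every flat of dimension at most $h-1$.*

*Proof.* Let $M$ be the integer part of the stated bound. The hypothesis implies $h\le d$.

Some finite $W_0\subseteq W$ cannot be covered by $M$ such flats. To see this, represent flats by $h$-dimensional linear subspaces of $\mathbb R^{d+1}$. The $M$-tuples of subspaces that cover a given vector $(1,w)$ form a closed subset of a compact product of Grassmannians. If every finite subset of $W$ had a cover, the finite intersection property would give a cover of $W$.

Suppose that no probability on $W_0$ has the required property. Flats have finitely many traces on $W_0$. By the minimax theorem, some finitely supported random flat contains each point of $W_0$ with probability at least $\tau$.

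Among $n$ given flats, the subfamily containing a point $w$ is determined by its intersection. This is already the intersection of at most $h$ of its members, since each nonredundant member lowers the dimension. Thus the events "the flat contains $w$" have at most $(n+1)^h$ traces. The net theorem gives $M$ flats covering $W_0$, a contradiction. □

### 4.2. Random cones.

For the rest of this section, hyperplanes of $\mathbb R^m$ pass through the origin. A *cone* is the set of nonzero nonnegative combinations of $m$ linearly independent vectors, called its *generators*. The next lemma is a randomized form of the simplicial partition theorem [15]. We prove it because the dependence on $m$ matters.

LEMMA 4.2. *For $m\ge3$ and $0<\eta\le1/2$, there is $\theta\in[(\eta/m)^{Cm},1/2]$ with the following property. Let $\mu$ be a finitely supported probability on $\mathbb R^m\setminus\{0\}$ that gives mass at most $\theta/m$ to every hyperplane. Then there is a random cone $K$, with finitely many values, such that $\mu(K)\ge\theta$ always and*

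$$\Pr\{K\cap H\ne\emptyset\}\le\eta\qquad\text{for every hyperplane }H.\tag{4.1}$$

*Proof.* The space of hyperplanes is compact, and those meeting a given cone form a closed set. By the minimax theorem, it suffices to show the following: for every Borel probability $\nu$ on hyperplanes, some cone of $\mu$-mass at least $\theta$ is met with $\nu$-probability at most $\eta/2$.

A hyperplane meets the interior of a cone exactly when it strictly separates two generators. A vector has at most $(2n+1)^m$ sign patterns with respect to $n$ linear functionals. Hence the events "$H$ meets the interior of the cone" have at most $(2n+1)^{m^2}$ traces. Take a net for these events with parameter $\eta/2$, and add the coordinate hyperplanes. The resulting arrangement has at most $n$ hyperplanes, for an integer $n\le(m/\eta)^C$ depending only on $m$ and $\eta$.

The barycentric subdivision of this arrangement covers $\mathbb R^m\setminus\{0\}$ by at most $(2n)^m$ cones. Indeed, its cones correspond to maximal chains of faces. The chain of linear spans is specified by $m$ hyperplanes of the arrangement. Given the spans, each face has at most two possible successors.

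Put $\theta=\frac12(2n)^{-m}$. One of these cones, say $K'$, has mass at least $2\theta$. Its boundary lies in $m$ hyperplanes, so its interior has mass at least $\theta$. No hyperplane of the net meets this interior, so it is met with $\nu$-probability less than $\eta/2$. Since $\mu$ is finitely supported, moving the generators slightly inward gives a cone inside the interior of $K'$ with mass at least $\theta$. □

### 4.3. Independent cones form a near-simplex.

LEMMA 4.3. *Let $m\ge3$, and let $K_1,\dots,K_m$ be independent random cones in $\mathbb R^m$, each with finitely many values and each satisfying (4.1). Put*

$$\Lambda=3m^2(20m^2+1)^m.$$

*With probability at least $1-5\Lambda m^m\eta$, there are linear functionals $f_1,\dots,f_m$ such that $f_j>0$ and $|f_i|\le f_j/(5m)$ on $K_j$ for all $i\ne j$.*

*Proof.* Number the generators of each cone. The proof has three steps.

*Step 1: cross-ratios.* Fix $i<j$, and fix the number of one generator in each of the other $m-2$ cones. Exposing these generators successively and using (4.1), we see that they are linearly independent except with probability at most $m\eta$. Condition on the other cones, and suppose that this is so.

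Let $\omega(x,y)$ be the determinant with $x$ in column $i$, $y$ in column $j$, and the chosen generators in the other columns. There are linearly independent functionals $\phi,\psi$ such that

$$\omega(x,y)=\phi(x)\psi(y)-\phi(y)\psi(x).$$

Except with probability at most $2\eta$, the functional $\phi$ vanishes nowhere on $K_i\cup K_j$. In that case $\psi/\phi$ maps $K_i$ and $K_j$ onto compact intervals $I$ and $J$. Let $g$ be the distance between them.

Suppose that $|I|\le|J|$ and $g\le\Lambda|I|$. Then $J$ contains one of the $2\Lambda+2$ points

$$\min I+a|I|,\qquad a=-\Lambda,\dots,\Lambda+1.$$

These points depend only on $K_i$. The interval $J$ can contain a point $z$ only if $K_j$ meets the hyperplane $\psi=z\phi$. By independence and (4.1), this case has probability at most $(2\Lambda+2)\eta$. The case $|J|\le|I|$ is symmetric. Thus, outside an event of total probability at most $(4\Lambda+m+6)\eta\le5\Lambda\eta$,

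$$g>\Lambda\min\{|I|,|J|\}.$$

In this event $\omega$ has a constant nonzero sign on $K_i\times K_j$. Let $x,x'\in K_i$ and $y,y'\in K_j$ have images $s,s'\in I$ and $u,u'\in J$. Then

$$\left|\frac{\omega(x,y)\,\omega(x',y')}{\omega(x,y')\,\omega(x',y)}-1\right|=\frac{|s-s'|\,|u-u'|}{|u'-s|\,|u-s'|}\le\frac{|s-s'|\,|u-u'|}{g\,(g+|s-s'|+|u-u'|)}\le\frac1\Lambda.\tag{4.2}$$

The first inequality holds because both factors in the denominator are at least $g$, and their sum is at least $2g+|s-s'|+|u-u'|$.

There are at most $m^m$ choices of $i$, $j$, and the other generators. With the probability stated in the lemma, the sign property and (4.2) therefore hold for all choices. The remaining steps are deterministic.

*Step 2: a determinant that cannot vanish.* All determinants formed from one generator of each cone have the same nonzero sign. Use the first generators as a basis $e_1,\dots,e_m$. Every generator of $K_j$ then has a positive $j$th coordinate. Rescale it to the form $e_j+b$ with $b_j=0$.

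Choose one generator $e_j+b^{(j)}$ from each cone. Let $E$ be the matrix with columns $b^{(j)}$, and put

$$\Phi(u)=\det(\mathrm{Id}+E\operatorname{diag}u),\qquad u\in\mathbb R^m.$$

On $\{0,1\}^m$, the function $\Phi$ is positive. It equals $1$ at the origin and at the unit vectors. By (4.2), each mixed second difference of $\ln\Phi$ on this cube has absolute value at most $2/\Lambda$.

The value of $\ln\Phi$ at any vertex is a sum of at most $\binom m2$ such differences. Hence $|\ln\Phi|\le m^2/\Lambda$, and $|\Phi-1|\le2m^2/\Lambda$, on $\{0,1\}^m$. Put $R=10m^2$. Since $\Phi$ is affine in each variable, interpolation from the vertices gives

$$|\Phi(u)-1|\le\frac{2m^2}\Lambda(2R+1)^m=\frac23\qquad\text{whenever }\|u\|_\infty\le R.\tag{4.3}$$

*Step 3: rescaling the coordinates.* Put $\lambda=1/(5m)$. Let $\alpha_{ij}$ be the largest $|b_i|$ among the generators $e_j+b$ of $K_j$. We claim that, for every cycle of distinct indices $j_1,\dots,j_t$, with $t\ge2$ and $j_{t+1}=j_1$,

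$$\prod_{a=1}^t\alpha_{j_{a+1}j_a}<\lambda^t.\tag{4.4}$$

The link between cycle products and distance to singularity is in the spirit of Rump [20]. A direct argument suffices here.

Suppose that (4.4) fails. Choose the columns of $E$ so that $|E_{j_{a+1}j_a}|=\alpha_{j_{a+1}j_a}$ along the cycle. There are positive numbers $c_{j_a}$ such that

$$\alpha_{j_{a+1}j_a}c_{j_a}\ge\lambda c_{j_{a+1}}\qquad\text{for all }a.$$

To obtain them, impose equality for $a<t$. The last inequality then follows from the failure of (4.4).

For $j$ on the cycle, take the $x_j$ independent and uniform on $[-c_j,c_j]$. Put $x_j=0$ elsewhere. For $i=j_{a+1}$, condition on every coordinate except $x_{j_a}$. Then $(Ex)_i$ is uniform on an interval of length at least $2\lambda c_i$, so

$$\Pr\{|(Ex)_i|<c_i/R\}\le\frac1{R\lambda}=\frac1{2m}.$$

Some $x\ne0$ therefore satisfies $|(Ex)_i|\ge c_i/R$ for every $i$ on the cycle. Set $u_i=-x_i/(Ex)_i$ on the cycle and $u_i=0$ elsewhere. Then $\|u\|_\infty\le R$ and

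$$(\mathrm{Id}+\operatorname{diag}(u)E)\,x=0.$$

This gives $\Phi(u)=0$, contrary to (4.3). Thus (4.4) holds.

Give the directed edge $j\to i$ the weight $\alpha_{ij}/\lambda$. Let $d_i$ be the largest product of weights along a walk ending at $i$, where the empty walk has product $1$. By (4.4), $d_i$ is finite. By its definition, $\alpha_{ij}d_j\le\lambda d_i$.

Every $z\in K_j$ satisfies $z_j>0$ and $|z_i|\le\alpha_{ij}z_j$ for $i\ne j$. The functionals $f_i(z)=z_i/d_i$ therefore have the required property. □

*Proof of Theorem 3.4.* Put $m=h+1$ and

$$\eta=\frac1{5\Lambda(4m)^m}.$$

Take $\theta$ from Lemma 4.2, and set $\tau=\theta^h/m$. Then

$$\ln\frac1\eta=O(h\ln h),\qquad\ln\frac1\theta=O(h^2\ln h),\qquad\ln\frac1\tau=O(h^3\ln h).$$

For a sufficiently large $C_0$, condition (3.2) allows us to apply Lemma 4.1.

Choose a generic linear map $\pi:\mathbb R^d\to\mathbb R^h$. It preserves the affine independence of every independent set of at most $h+1$ points in the support of the resulting measure. Let $\mu$ be the image of that measure under

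$$z(w)=(1,\pi w)\in\mathbb R^m.$$

Support points whose images lie in one hyperplane lie in a flat of dimension at most $h-1$. Thus $\mu$ gives mass at most $\tau$ to every hyperplane.

Assign $\mu$ to the root. Given the measure $\mu_v$ at a nonleaf node $v$, draw two cones $K_{v0},K_{v1}$ from Lemma 4.2, using fresh independent randomness for each. Assign to each child the measure $\mu_v$ conditioned on that child's cone. The lemma applies at every nonleaf node, because each hyperplane has $\mu_v$-mass at most

$$\tau\theta^{-|v|}\le\theta/m.$$

Fix a stem $T$. Conditionally on the cones at its nonroot nodes, the $m$ cones on $\partial T$ are independent and satisfy (4.1). By Lemma 4.3 and a union bound, the conclusion of that lemma holds for all stems except with probability at most

$$4^h\cdot5\Lambda m^m\eta=\tfrac14.$$

Fix an outcome in which it holds for all stems. For each leaf $\sigma$, choose $w_\sigma\in W$ with $z(w_\sigma)$ in the support of $\mu_\sigma$. Then $z(S_v)\subseteq K_v$ for every nonroot node $v$. Composing the functionals of Lemma 4.3 with $z$ gives the affine functions required in (3.5). □

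## 5. Sharp results for particular structures.

### 5.1. The binomial bound for structured solutions.

For program (1.1), the dependence on $\kappa(W)$ can be determined to within one variable.

THEOREM 5.1. *Let $\kappa=\kappa(W)\ge1$, $N\ge1$, and $\epsilon\in(0,1)$. Taking the supremum over all problems and all laws,*

$$\Psi_\kappa(N,\epsilon)\le\sup\mathbb P^N\{x_N^*\in W,\ V_N>\epsilon\}\le M_\kappa(W)\,\Psi_{\kappa+1}(N,\epsilon).\tag{5.1}$$

*The lower bound is approached by problems in which, for every sample, the minimizer over all of $\mathbb R^d$ is unique and lies in $W$.*

REMARK 5.1 (nuclear-norm regularization). *Let $W$ be the set of rank-one $n\times n$ matrices of unit nuclear norm, with $n\ge2$. By Example 2, $\kappa=n^2$ and $M_\kappa=1$. We may take $\mathcal X$ to be the unit nuclear-norm ball. The lower bound in (5.1) is then the bound (1.2) for an unstructured program in $n^2-1$ variables. For $n=100$ and $N=10^5$, the proof gives programs whose solutions always have rank one and whose mean risk is about $10\%$. A count of degrees of freedom would have suggested about $0.2\%$.*

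*Proof of Theorem 5.1.* The upper bound is the union bound used in (3.3). For the lower bound, we first extract a rapidly stretching sequence from $W$. Such sequences are a familiar device in discrete geometry [4, 17].

Since $M_{\kappa-1}(W)=\infty$, we can choose $w_1,w_2,\ldots\in W$ successively so that any $\kappa+1$ of them are affinely independent. For a generic linear map $\pi:\mathbb R^d\to\mathbb R^\kappa$, any $\kappa+1$ of the vectors $z_t=(1,\pi w_t)$ are linearly independent.

We use the following fact. If a sequence in a space of dimension $k+1$ has only finitely many terms in each hyperplane through the origin, then there are linear functionals $f_0,\dots,f_k$ that are positive along a subsequence and satisfy

$$f_j(z_t)/f_{j-1}(z_t)\to\infty,\qquad j=1,\dots,k,$$

along that subsequence.

For $k=0$ it suffices to choose a sign. For $k\ge1$, pass to a subsequence with $z_t/\|z_t\|\to u$, and choose $f_k$ with $f_k(u)>0$. Obtain $f_0,\dots,f_{k-1}$ by induction in the quotient by $\mathbb Ru$. These functionals vanish at $u$, so their values at $z_t$ are $o(\|z_t\|)$. This proves the fact.

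Apply it with $k=\kappa$, and put $\Theta=5(\kappa+1)$. Thin the sequence so that each ratio $f_j/f_{j-1}$ grows by a factor of at least $\Theta^2$ at every step.

Now split any initial segment of indices into consecutive intervals $J_0,\dots,J_{r-1}$, with $r\le\kappa+1$. Rescale the functionals successively by positive constants so that $f_j/f_{j-1}=\Theta$ at the first index of $J_j$. This ratio is at most $1/\Theta$ before that index and at least $\Theta$ from there on. Consequently $0<f_i\le f_j/\Theta$ on $J_j$ for all $i\ne j$ with $i<r$. The sets of points indexed by these intervals therefore form a near-simplex.

Fix a large integer $n$. As candidates take the subsets of $\{1,\dots,n\}$ with at most $\kappa$ elements. Write each as a decreasing sequence $a=(a_1,\dots,a_\kappa)$, padded with zeros. Order the candidates lexicographically, and assign to them the first points $w_t$ in that order. The predecessors of $a$ are partitioned into the intervals

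$$I_j(a)=\{b:\ b_i=a_i\text{ for }i<j,\ b_j<a_j\},\qquad\text{where }a_j>0.$$

There are at most $\kappa$ of these, so Lemma 3.6 applies with them as blocks.

Let $\delta$ be uniform on $\{1,\dots,n\}$, with loss $L(\cdot,D(\delta))$, where

$$D(\delta)=\{b:\ \delta\text{ is not an entry of }b\text{ and }\delta>b_\kappa\}.$$

We have $I_j(a)\subseteq D(a_j)$. Conversely, every $b\in D(\delta)$ lies in such a block with $a_j=\delta$: insert $\delta$ into $b$ and drop the last entry to obtain $a$.

Given a sample, let $a$ list its $\kappa$ largest distinct values, padded with zeros if necessary. Let $\mathcal X$ be any compact convex set containing the candidate points. By Lemma 3.6, the unique solution is the point assigned to $a$, and

$$V_N=\frac1n\,\big|\{\delta:\ \delta>a_\kappa,\ \delta\text{ is not an entry of }a\}\big|.$$

Write $\delta^{(i)}=\lceil n\xi_i\rceil$, with the $\xi_i$ independent and uniform on $(0,1)$, and let $n\to\infty$. If $N\ge\kappa$, then $V_N$ converges almost surely to the $\kappa$th smallest of the numbers $1-\xi_i$. This limit has a continuous law and exceeds $\epsilon$ with probability $\Psi_\kappa(N,\epsilon)$. If $N<\kappa$, then $V_N\to1$ and $\Psi_\kappa(N,\epsilon)=1$. □

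### 5.2. Example 1: Sparse vectors, continued.

For sparse vectors, the term $\ln M$ is needed in full. The next result is a standard type of lower bound, and it shows that the order obtained in [8] is optimal for design.

PROPOSITION 5.2. *Let $W$ consist of the vectors in $\mathbb R^d$ with at most $q$ nonzero entries, where $1\le q\le d$. For $\epsilon\le1/2$ and $\beta\le1/4$, the quantity $N_W^{\rm des}(\epsilon,\beta)$ is within absolute constant factors of*

$$\frac1\epsilon\left[q\ln\frac{ed}q+\ln\frac1\beta\right].$$

*Proof.* Put $b=\lfloor d/q\rfloor$. Theorem 3.1 gives the upper bound and the term $\ln(1/\beta)$. It also gives the whole lower bound when $b<16$.

Suppose that $b\ge16$. Take $q$ disjoint groups of $b$ coordinates, and set any remaining coordinates to zero. Let $P$ be the product of the probability simplices on these groups. Apply Lemma 3.5 with $h=q$, taking the $w_\sigma$ to be the vertices of $P$ and $\Pi_\sigma$ their supports. For each coordinate $v$ in a group, put $Q_v=\{x\in P:x_v=0\}$.

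For every $y$, the set $U(y)$ contains a coordinate from each group. Fix one from each. Condition (3.6) requires at least $q/2$ of them to belong to $\Pi_\sigma$. We may therefore take

$$\rho=2^qb^{-q/2}\le b^{-q/4}.$$

Success with probability $3/4$ requires $3/4\le b^{-q/4}e^{4\epsilon N}$, which gives $\epsilon N\ge cq\ln b$. □

## 6. Concluding remarks.

For guarantees that hold over all convex losses and all distributions, a structure reduces the sample size substantially only when it fits into a moderate number of low-dimensional flats. The argument that Campi and Carè gave for sparsity thus accounts for every structure, up to a polynomial. In particular, having few degrees of freedom is not sufficient.

Two questions remain open. The first is whether the sample complexity is always of order $(\gamma(W)+\ln(1/\beta))/\epsilon$. Our cubic loss arises from a tree of depth $h$ in which each level can reduce the mass by a factor $\exp(-O(h^2\ln h))$. The second is to identify the weakest restrictions on the loss under which curved structures, and low rank in particular, do reduce the sample size.
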